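# On the price of keeping average cohesion below separability in hierarchical clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laber and Batista [2024] showed that, at every level of the average-link hierarchy, no average distance within a cluster exceeds any average distance between two clusters. Their other guarantees lose a factor $\log n$ or a polynomial in the number $k$ of clusters. We prove that losses of this kind are forced on every method that has the first property. There are metric spaces in which every such hierarchy has diameter-to-separation ratio $\Omega(\log n/\log\log n)$, loses the same factor in average separability, and is a factor $\Omega(k)$ away from the optimal diameter. We also study what is gained by relaxing the property by a factor $\alpha$. For $\alpha=1+\epsilon$, the best possible diameter-to-separation ratio is $1/\epsilon$, up to a factor $O(\log(1/\epsilon))$. The best possible approximation for the diameter is polynomial in $k$ for $\alpha=1$, unbounded but subpolynomial for $1<\alpha\le 1.03$, and constant for $\alpha>2$.

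## 1 Introduction

A clustering should have cohesive groups that are well separated from each other. A hierarchical clustering has to meet these goals for all numbers of groups at once. Formally, a *hierarchy* on a set $\mathcal X$ of $n$ points is a sequence of partitions $(\mathcal C^n,\dots,\mathcal C^1)$ that starts with the singletons and merges two clusters at each step.

Average-link builds a hierarchy by always merging two clusters at minimum average distance. Laber and Batista [2024] studied its cohesion and separability in metric spaces. Their first theorem is exact: at every level, all averages within clusters are at most all averages between clusters. Their remaining bounds grow with $n$ or $k$, and they give instances on which average-link does incur growing losses.

Those instances describe executions of one greedy rule. They leave open whether another method, perhaps one that plans the whole hierarchy in advance, could keep the exact guarantee and avoid the losses. We show that no method can.

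### 1.1 Our results

Let $(\mathcal X,\mathrm{dist})$ be a metric space with $n$ points. For nonempty sets $A$ and $B$, possibly overlapping, let $\mathrm{avg}(A,B)$ be the mean of $\mathrm{dist}$ over $A\times B$. Let $\mathrm{avg}(A)$ be the mean distance between distinct points of $A$, with $\mathrm{avg}(A)=0$ if $|A|=1$.

We use the criteria of Laber and Batista [2024]. For a clustering $\mathcal C$, let $\text{max-avg}(\mathcal C)$ and $\text{max-diam}(\mathcal C)$ be the largest values of $\mathrm{avg}(C)$ and $\mathrm{diam}(C)$ over its clusters. Let $\mathrm{sep}_{\min}(\mathcal C)$ and $\mathrm{sep}_{\rm av}(\mathcal C)$ be the minimum and the mean of $\mathrm{avg}(C,C')$ over pairs of distinct clusters. Set
$$\text{cs-ratio}_{\rm AV}(\mathcal C)=\frac{\text{max-avg}(\mathcal C)}{\mathrm{sep}_{\min}(\mathcal C)},\qquad \text{cs-ratio}_{\rm DM}(\mathcal C)=\frac{\text{max-diam}(\mathcal C)}{\mathrm{sep}_{\min}(\mathcal C)}.$$
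Over all $k$-clusterings, $\mathrm{OPT}_{\rm DM}(k)$ is the minimum of max-diam and $\mathrm{OPT}_{\rm SEP}(k)$ is the maximum of $\mathrm{sep}_{\rm av}$.

Call a hierarchy **$\alpha$-cohesive** if $\text{cs-ratio}_{\rm AV}(\mathcal C^k)\le\alpha$ for all $k\ge2$. Laber and Batista [2024, Theorems 3.1, 3.4, 4.2, 5.3] show that average-link is 1-cohesive and that its clusterings satisfy
$$\text{cs-ratio}_{\rm DM}=O(\log n),\qquad \mathrm{sep}_{\rm av}\ge\frac{\mathrm{OPT}_{\rm SEP}(k)}{k+O(\log n)},\qquad \text{max-diam}\le k^{2.59}\,\mathrm{OPT}_{\rm DM}(k).$$

Our main construction limits all three bounds at once. For each $t\ge2$ we give an instance, with $t=\Theta(\log n/\log\log n)$, on which **every** 1-cohesive hierarchy satisfies, for **every** $2\le k\le\sqrt n$,
$$\text{cs-ratio}_{\rm DM}(\mathcal C^k)\ge\frac t4,\qquad \mathrm{sep}_{\rm av}(\mathcal C^k)\le\frac{48}{t}\mathrm{OPT}_{\rm SEP}(k),\qquad \text{max-diam}(\mathcal C^k)\ge\frac{\min\{k,t\}}2\mathrm{OPT}_{\rm DM}(k).$$
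These bounds (Theorems 3.5, 4.1 and 5.1) involve no tie-breaking rule and no computational assumption.

The construction tolerates some slack. For $(1+\epsilon)$-cohesive hierarchies it yields the lower bound $\Omega\big(1/(\epsilon\log(1/\epsilon))\big)$ on $\text{cs-ratio}_{\rm DM}$. This is nearly tight, since $O(1/\epsilon)$ is always achievable (Theorem 3.7).

For the diameter, a small constant slack is not enough. A second construction shows that 1.03-cohesive hierarchies cannot guarantee a constant approximation (Theorem 5.2). Together with the upper bounds of Theorem 5.3, this gives the three regimes of Table 1.

**Table 1.** Best worst-case guarantees of $\alpha$-cohesive hierarchies. Starred bounds are due to Laber and Batista [2024].

| $\alpha$ | $\text{cs-ratio}_{\rm DM}$ | Approximation for max-diam |
|---|---|---|
| $1$ | $\Omega(\log n/\log\log n)$ and $O(\log n)^*$ | $\Omega(k)$ and $O(k^{2.59})^*$ |
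| $1+\epsilon$, with $0<\epsilon\le0.03$ | $\Omega\big(\frac1{\epsilon\log(1/\epsilon)}\big)$ and $O(\frac1\epsilon)$ | $\Omega\big(\frac{\log k}{\log\log k}\big)$ and $2^{O_\epsilon(\sqrt{\log k})}$ |
| fixed $\alpha>2$ | $O(1)$ | $O(1)$ |

### 1.2 Related work

**Linkage methods.** The closest work is Laber and Batista [2024]. For average-link itself, they prove losses of $\Omega(\log n/\log\log n)$ for $\text{cs-ratio}_{\rm DM}$ and $\mathrm{sep}_{\rm av}$, and of $\Omega(k)$ for the diameter. Their instance is a chain of groups of rapidly growing size, and our first construction borrows this idea. Diameter bounds for other specific rules appear in Dasgupta and Long [2005], Arutyunova et al. [2024] and Dasgupta and Laber [2024].

**Price of hierarchy.** Without a separability requirement, some hierarchy approximates the optimal diameter within a constant at all levels [Charikar et al., 2004, Dasgupta and Long, 2005]. Arutyunova and Röglin [2025] show that the best constant is $3+2\sqrt2$. We know of no earlier superconstant lower bound for the class of all $\alpha$-cohesive hierarchies.

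**Separation at a single level.** Aamand et al. [2023] construct, for any given $k$, a $k$-clustering with diameters $O(r)$ in which each point has average distance $\Omega(r)$ to every other cluster, for a suitable $r$. They keep a cluster away from outside points by padding it with points from a surrounding annulus. Ruling out this kind of padding is the main step of our first lower bound.

**Tools.** Our upper bounds use the objective of weighted correlation clustering [Bansal et al., 2004] as a potential. They also use the sampling argument of Althöfer [1994] and Lipton et al. [2003].

## 2 Preliminaries

We identify a point $x$ with $\{x\}$. Averaging the triangle inequality over $A\times B\times C$ gives the following fact, also for overlapping sets.

**Proposition 2.1** (Laber and Batista [2024]). *For nonempty sets $A,B,C$, we have $\mathrm{avg}(A,C)\le\mathrm{avg}(A,B)+\mathrm{avg}(B,C)$.*

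Note that $\mathrm{avg}(A,A)\le\mathrm{avg}(A)$. If $A$ and $A'$ are disjoint, then $\mathrm{avg}(A\cup A',B)$ lies between $\mathrm{avg}(A,B)$ and $\mathrm{avg}(A',B)$. Hence a merge never decreases $\mathrm{sep}_{\min}$, where we set $\mathrm{sep}_{\min}(\mathcal C^1)=\infty$. The words "first", "last" and "later" refer to the order $\mathcal C^n,\dots,\mathcal C^1$.

As in Laber and Batista [2024], we control diameters through the average distance from a point to its own cluster. Let $\mathrm{ecc}(\mathcal C)=\max\{\mathrm{avg}(x,C):x\in C\in\mathcal C\}$. Proposition 2.1 gives
$$\text{max-diam}(\mathcal C)\le2\,\mathrm{ecc}(\mathcal C).\tag{1}$$

## 3 Cohesion and separability

In this section, we determine, up to a logarithmic factor, how a bound on $\text{cs-ratio}_{\rm AV}$ constrains $\text{cs-ratio}_{\rm DM}$.

### 3.1 A lower bound for the $\text{cs-ratio}_{\rm DM}$ criterion

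We first define the instance $\mathcal I_t$. For an integer $t\ge2$, let
$$r=\lceil\log_5(875t)\rceil,\qquad T=tr,\qquad\sigma=1/700.$$
The points form layers $L_1,\dots,L_T$, with $|L_i|=10^{4i}$. For distinct points $x\in L_i$ and $y\in L_j$, let
$$\mathrm{dist}(x,y)=t\max\{r,|i-j|\}+e(i,j),\qquad e(i,j)=\begin{cases}i&\text{if }i=j,\\ \max\{i,j\}-1&\text{if }i\ne j.\end{cases}$$
The first summand satisfies the triangle inequality. So does the second: for $i\ge l$, we have $e(i,l)\le i\le e(i,j)+1\le e(i,j)+e(j,l)$. Thus $\mathcal I_t$ is a metric space. Since $\log n=\Theta(T)=\Theta(t\log t)$, we have $t=\Theta(\log n/\log\log n)$.

Two points of $L_j$ are at distance $T+j$. In general, $\mathrm{dist}(x,y)\ge T+\min\{i,j\}$. We write $L_{<j}$, $L_{\le j}$ and $L_{>j}$ for the corresponding unions of layers.

The idea is as follows. When the separation approaches $T+j$, many points of $L_j$ are still singletons, and a cluster concentrated in $L_{j-1}$ is too close to them. The cluster can move away by absorbing many points of $L_j$. It could also try padding itself with remote points, but this raises its internal average about twice as fast as its distance to the singletons. So every cluster is dragged through all the later layers.

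Call a set $C$ **$j$-advanced** if
$$|C\cap L_{<i}|\le\tfrac15|C\cap L_{\le i}|\quad\text{for all }2\le i\le j.$$
Every set is 1-advanced, and disjoint unions of $j$-advanced sets are $j$-advanced.

In the next three lemmas, $2\le j\le T$ and $C$ is a nonempty $(j-1)$-advanced set. We write
$$N=|C|,\qquad O=C\cap L_{<j},\qquad U=|O|,\qquad \mathrm{exc}(x,y)=\mathrm{dist}(x,y)-(T+j).$$
Sums over $x\ne y$ range over ordered pairs. The first two lemmas are counting arguments, proved in Appendix A.

**Lemma 3.1.** *We have $\sum_{x\ne y\in O}\mathrm{exc}(x,y)\ge-\frac32U^2$. Moreover, every $z\in L_j$ satisfies $\sum_{x\in O}\mathrm{exc}(x,z)\le-(1-\sigma)U$.*

**Lemma 3.2.** *If $N\ge2$ and $\mathrm{avg}(C)\le T+j-\sigma$, then $N\le2800\,U$.*

The third lemma rules out padding.

**Lemma 3.3.** *Suppose that $\mathrm{avg}(C)\le T+j+\sigma$ and that $\mathrm{avg}(z,C)\ge T+j-2\sigma$ for some $z\in L_j\setminus C$. Then $C$ is $j$-advanced.*

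*Proof.* Let $Q=|C\cap L_j|$ and $P=|C\cap L_{>j}|$, so that $N=U+Q+P$. We must show that $5U\le U+Q$, and we may assume $U\ge1$. Define
$$S=\sum_{y\in C\cap L_{>j}}\mathrm{exc}(y,z).$$
Points of $C\cap L_j$ have excess zero to $z$. The hypothesis on $z$ and Lemma 3.1 thus give $-2\sigma N\le-(1-\sigma)U+S$, and so
$$S\ge U-3\sigma N.\tag{2}$$

Lemma 3.1 bounds the total excess of the pairs inside $O$. The remaining pairs of $C$ are of four kinds.

- A pair with one point in $O$ and one in $L_j$ has excess at least $-1$.
- A pair inside $L_j$ has excess $0$.
- A pair with $x\in L_{\le j}$ and $y\in L_{>j}$ has $\mathrm{exc}(x,y)\ge\mathrm{exc}(z,y)$. Indeed, the term $e$ is the same for both pairs, and the gap between layers is at least as large for $x$.
- A pair inside $L_{>j}$ has excess at least $1$.

Summing over all pairs and using (2), we get
$$\begin{aligned}\sigma N^2\ge\sum_{x\ne y\in C}\mathrm{exc}(x,y)&\ge-\tfrac32U^2-2UQ+2(U+Q)S+P(P-1)\\&\ge\tfrac12U^2+P(P-1)-6\sigma N^2.\end{aligned}$$
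Therefore $\frac12U^2+P(P-1)\le N^2/100$. This gives $U\le0.15N$ and $P\le1+0.1N\le U+0.1N$. Hence $5U+P\le6U+0.1N\le N$, which is the desired inequality. ∎

We now follow an arbitrary hierarchy through the layers. A single merge may increase the separation abruptly, so we apply Lemma 3.2 just before the critical merge and Lemma 3.3 just after it.

**Proposition 3.4.** *Let $\alpha\le1+\frac1{1400T}$. In every $\alpha$-cohesive hierarchy for $\mathcal I_t$ and for every $2\le k\le\sqrt n$,*
$$\text{max-diam}(\mathcal C^k)\ge tT\qquad\text{and}\qquad\mathrm{sep}_{\min}(\mathcal C^k)\le\mathrm{sep}_{\rm av}(\mathcal C^k)\le4T.$$

*Proof.* By the choice of $\alpha$, every clustering of the hierarchy with $\mathrm{sep}_{\min}\le2T$ satisfies
$$\text{max-avg}\le\mathrm{sep}_{\min}+\sigma.\tag{3}$$
For $1\le j\le T$, let $\mathcal D_j$ be the first clustering with $\mathrm{sep}_{\min}>T+j-2\sigma$.

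**Claim 1.** *At least half of the points of $L_j$ are singletons in $\mathcal D_j$, and all clusters of $\mathcal D_j$ are $j$-advanced.*

*Proof of the claim.* We use induction on $j$. Distinct points are at distance at least $T+1$, so $\mathcal D_1=\mathcal C^n$ and the claim holds for $j=1$.

Let $j\ge2$. The clustering $\mathcal D_{j-1}$ has two singletons in $L_{j-1}$, so its separation is at most $T+j-1$. Thus $\mathcal D_j$ comes strictly later. Let $\mathcal B$ be the clustering immediately before $\mathcal D_j$. The clusters of $\mathcal B$ and of $\mathcal D_j$ are unions of clusters of $\mathcal D_{j-1}$, so they are $(j-1)$-advanced.

By (3), $\text{max-avg}(\mathcal B)\le T+j-\sigma$. By Lemma 3.2, the non-singleton clusters of $\mathcal B$ contain in total at most
$$2800\,|L_{<j}|\le\tfrac{2800}{9999}|L_j|<0.3\,|L_j|$$
points. One merge removes at most two singletons. Hence $\mathcal D_j$ has at least $0.7|L_j|-2\ge|L_j|/2$ singletons in $L_j$.

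It follows that $\mathrm{sep}_{\min}(\mathcal D_j)\le T+j$, and (3) gives $\text{max-avg}(\mathcal D_j)\le T+j+\sigma$. Given $C\in\mathcal D_j$, choose a singleton cluster $\{z\}\ne C$ with $z\in L_j$. Then $\mathrm{avg}(z,C)>T+j-2\sigma$, so $C$ is $j$-advanced by Lemma 3.3. □

The clustering $\mathcal D_T$ has at least $|L_T|/2\ge\sqrt n\ge k$ clusters. Hence all clusters of $\mathcal C^k$ are $T$-advanced. A $T$-advanced set that meets $L_1$ meets every layer, so its diameter is at least $(t+1)(T-1)\ge tT$.

Finally, fix $z\in L_T$. Every point of $L_T$ is within $2T$ of $z$, so Lemma 3.1 with $j=T$ gives $\mathrm{avg}(z,C)\le2T$ for all $C\in\mathcal C^k$. By Proposition 2.1, any two clusters are at average distance at most $4T$. ∎

Dividing the two bounds gives the main result of this section.

**Theorem 3.5.** *Let $\alpha\le1+\frac1{1400T}$. Every $\alpha$-cohesive hierarchy for $\mathcal I_t$ has $\text{cs-ratio}_{\rm DM}(\mathcal C^k)\ge t/4$ for all $2\le k\le\sqrt n$.*

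For $\alpha=1$, the bound is $\Omega(\log n/\log\log n)$. For $\alpha=1+\epsilon$ with $\epsilon$ small, the largest $t$ with $1400T\le1/\epsilon$ gives $\Omega\big(1/(\epsilon\log(1/\epsilon))\big)$.

### 3.2 An upper bound for the $\text{cs-ratio}_{\rm DM}$ criterion

We now show that the dependence on $\epsilon$ is nearly tight. The next lemma raises the separation to a target $H$ while adding only $2H$ to $\mathrm{ecc}$. Its proof, in Appendix A, first finds the resulting clustering by local search and then orders the merges.

**Lemma 3.6.** *Let $H>0$ and $\text{max-avg}(\mathcal P)\le H$. One can find in polynomial time a sequence of merges from $\mathcal P$ to a clustering $\mathcal Q$ such that max-avg stays at most $H$ throughout, $\mathrm{sep}_{\min}(\mathcal Q)>H$, and $\mathrm{ecc}(\mathcal Q)\le\mathrm{ecc}(\mathcal P)+2H$.*

Fix $\alpha>1$ and let $\beta=6\alpha^2/(\alpha-1)$. Let $h_0$ be the minimum distance between distinct points, and let $h_i=\alpha^ih_0$.

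> **Algorithm 1.** Start with the clustering $\mathcal P_0$ into singletons. In phase $i=0,1,\dots$:
>
> 1. Partition the clusters of $\mathcal P_i$ into as few groups as possible so that any two clusters in a group are at average distance at most $h_{i+1}$. Merge each group, in any order, to obtain $\mathcal G_i$.
> 2. Apply Lemma 3.6 to $\mathcal G_i$ with $H=h_{i+1}$ to obtain $\mathcal P_{i+1}$.

Eventually one cluster remains, and later phases do nothing.

**Theorem 3.7.** *Every clustering in phase $i$ of Algorithm 1 satisfies $\mathrm{sep}_{\min}\ge h_i$, $\text{max-avg}\le\alpha h_i$ and $\text{max-diam}\le\beta h_i$. In particular, the hierarchy is $\alpha$-cohesive and has $\text{cs-ratio}_{\rm DM}\le\beta$ at every level.*

*Proof.* We have $\text{max-avg}(\mathcal P_i)\le h_i\le\mathrm{sep}_{\min}(\mathcal P_i)$ for $i=0$. If this holds for $i$, every union of clusters from one group has average at most $h_{i+1}$. So Lemma 3.6 applies, and it gives the same inequalities for $i+1$. This proves the first two bounds.

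Let $x\in A\subseteq C$, with $A\in\mathcal P_i$ and $C\in\mathcal G_i$. Then
$$\mathrm{avg}(x,C)\le\mathrm{avg}(x,A)+\mathrm{avg}(A,C)\le\mathrm{ecc}(\mathcal P_i)+h_{i+1}.$$
Hence the whole phase increases $\mathrm{ecc}$ by at most $3h_{i+1}$. Summing the geometric series gives $\mathrm{ecc}(\mathcal P_{i+1})\le\beta h_i/2$. Every clustering in phase $i$ refines $\mathcal P_{i+1}$, so (1) gives the third bound. ∎

For $\alpha=1+\epsilon\le2$ we have $\beta\le24/\epsilon$. Step 1 is needed only in Section 5. If it is omitted, Theorem 3.7 still holds and the algorithm runs in polynomial time for fixed $\alpha$.

Taking $\alpha=2$ shows that the optimal $\text{cs-ratio}_{\rm DM}$ of a $k$-clustering is always at most 24. Thus Theorem 3.5 also gives the lower bound $t/96$ on the approximation factor for this criterion.

## 4 Separability criteria

In this section, we show that the logarithmic term in the separability guarantee of average-link is also forced, up to a factor $O(\log\log n)$. With slack $\epsilon$ it can be replaced by $O(1/\epsilon)$. The idea of deriving this last bound from a bound on $\text{cs-ratio}_{\rm DM}$ comes from Laber and Batista [2024, Theorem 4.2].

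**Theorem 4.1.**

*(a) Let $\alpha\le1+\frac1{1400T}$ and $2\le k\le\sqrt n$. Every $\alpha$-cohesive hierarchy for $\mathcal I_t$ has $\mathrm{sep}_{\rm av}(\mathcal C^k)\le\frac{48}t\mathrm{OPT}_{\rm SEP}(k)$.*

*(b) For every instance, $\alpha>1$ and $k\ge2$, Algorithm 1 has $\mathrm{sep}_{\rm av}(\mathcal C^k)\ge\mathrm{OPT}_{\rm SEP}(k)/(k/2+2\beta)$.*

*Proof.* (a) Let $m=\lfloor T/2\rfloor+1$. Then $|L_m|\ge10^{2T+2}\ge\sqrt n$. Since $T\ge10$, the points of $L_m$ are at distance at least $t(T/2-1)\ge tT/3$ from those of $L_T$.

Form a $k$-clustering with $\lfloor k/2\rfloor$ singletons from $L_m$, $\lceil k/2\rceil-1$ singletons from $L_T$, and one cluster holding all other points. At least half of this last cluster lies in $L_T$. Hence at least $\lfloor k/2\rfloor\lceil k/2\rceil\ge\frac12\binom k2$ pairs of clusters are at average distance at least $tT/6$. So $\mathrm{OPT}_{\rm SEP}(k)\ge tT/12$, and Proposition 3.4 gives the result.

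(b) Let $M=\mathrm{avg}(A,B)$ be the largest average distance between two distinct clusters of $\mathcal C^k$. Every other cluster $C$ has $\mathrm{avg}(A,C)+\mathrm{avg}(C,B)\ge M$. Thus $\binom k2\mathrm{sep}_{\rm av}(\mathcal C^k)\ge(k-1)M$. By Proposition 2.1 and Theorem 3.7,
$$\mathrm{OPT}_{\rm SEP}(k)\le\mathrm{diam}(\mathcal X)\le M+2\,\text{max-diam}(\mathcal C^k)\le(k/2+2\beta)\,\mathrm{sep}_{\rm av}(\mathcal C^k).\qquad∎$$

## 5 On the diameter of $\alpha$-cohesive hierarchies

In this section, we establish the three regimes for the maximum diameter. The polynomial lower bound uses $\mathcal I_t$ again.

**Theorem 5.1.** *Let $\alpha\le1+\frac1{1400T}$ and $2\le k\le\sqrt n$. Every $\alpha$-cohesive hierarchy for $\mathcal I_t$ satisfies*
$$\text{max-diam}(\mathcal C^k)\ge\tfrac12\min\{k,t\}\,\mathrm{OPT}_{\rm DM}(k).$$
*In particular, for every $k\ge2$, all 1-cohesive hierarchies for $\mathcal I_k$ lose a factor of at least $k/2$ at level $k$.*

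*Proof.* Let $k'=\min\{k,t\}$. Split the layers into at most $k'$ runs, each with at most $\lceil T/k'\rceil$ consecutive layers. Since $r\le T/k'$, each run has diameter at most $tT/k'+T\le2tT/k'$. Splitting further to obtain exactly $k$ clusters does not increase diameters. So $\mathrm{OPT}_{\rm DM}(k)\le2tT/k'$, and Proposition 3.4 applies. ∎

For a fixed $\alpha>1$ we need a different obstruction, because by Theorem 3.7 the diameters can be kept within a constant factor of the separation. We therefore force the separation itself to become large while more than $k$ clusters remain.

The building block is a 9-ary ultrametric whose distances grow by the factor $4/3$. In it, mixing blocks with different parents exceeds the current scale by a factor of at least $34/33$. We connect many copies of this ultrametric along a graph of large girth. The optimal clusters cut across the copies, while the hierarchy must keep merging inside most of them. The proof is in Appendix B.

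**Theorem 5.2.** *For infinitely many $k$ there is an instance on which every 1.03-cohesive hierarchy satisfies*
$$\text{max-diam}(\mathcal C^k)=\Omega\Big(\frac{\log k}{\log\log k}\Big)\,\mathrm{OPT}_{\rm DM}(k).$$

Both lower bounds use the fact that the clusterings are nested. Indeed, for $k<n$, apply Lemma 3.6 to an optimal $k$-clustering with $H=\mathrm{OPT}_{\rm DM}(k)$. This gives a single clustering with at most $k$ clusters, $\text{max-avg}\le\mathrm{sep}_{\min}$ and $\text{max-diam}\le6\,\mathrm{OPT}_{\rm DM}(k)$.

Our last result shows that the polynomial loss occurs only at $\alpha=1$, and that the constant 1.03 cannot be raised above 2. Its proof, in Appendix C, uses Step 1 of Algorithm 1. After that step, any large family of clusters contains many mutually distant points. Repeating this observation over $O_\alpha(\sqrt{\log k})$ scales shows that at most $k$ clusters survive.

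**Theorem 5.3.** *For every instance and all $k\ge2$, the hierarchy of Algorithm 1 satisfies:*

*(a) $\text{max-diam}(\mathcal C^k)\le\frac{\alpha\beta}{\alpha-2}\,\mathrm{OPT}_{\rm DM}(k)$ if $\alpha>2$;*

*(b) $\text{max-diam}(\mathcal C^k)\le2^{O_\alpha(\sqrt{\log k})}\,\mathrm{OPT}_{\rm DM}(k)$ if $1<\alpha\le2$.*

**Limitations.** Our bounds on $\text{cs-ratio}_{\rm DM}$ leave a gap of order $\log\log n$ for $\alpha=1$ and $\log(1/\epsilon)$ for $\alpha=1+\epsilon$. For the diameter, we separate the three regimes but do not find the exact growth rate in the first two. We locate the threshold for constant approximation only between 1.03 and 2. The hard instances are general metrics, and we make no claim about Euclidean inputs. Theorem 5.3 is an existence result, since we give no efficient implementation of Step 1.

## A Proofs from Section 3

### A.1 Proof of Lemma 3.1

For $x\in O\cap L_i$, let $\mathrm{lag}(x)=j-1-i\ge0$. Since $C$ is $(j-1)$-advanced, at most $5^{-m}U$ points of $O$ have lag at least $m$. Hence
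$$\sum_{x\in O}\mathrm{lag}(x)\le U\sum_{m\ge1}5^{-m}=U/4.$$
Distinct points $x,y\in O$ satisfy $\mathrm{exc}(x,y)\ge-1-\mathrm{lag}(x)-\mathrm{lag}(y)$. The sum over ordered pairs is thus at least $-U^2-2U\cdot U/4=-\frac32U^2$.

For $x\in O$ and $z\in L_j$, we have $\mathrm{exc}(x,z)=-1+t\max\{0,\mathrm{lag}(x)+1-r\}$. The maximum counts the integers $m$ with $r\le m\le\mathrm{lag}(x)$. Since $5^r\ge875t$,
$$\sum_{x\in O}\mathrm{exc}(x,z)\le-U+tU\sum_{m\ge r}5^{-m}=-U+\tfrac54\,t\,5^{-r}U\le-U+\sigma U.\qquad∎$$

### A.2 Proof of Lemma 3.2

A pair with exactly one point in $O$ has excess at least $-1$. A pair with no point in $O$ has nonnegative excess. By Lemma 3.1,
$$-\sigma N(N-1)\ge\sum_{x\ne y\in C}\mathrm{exc}(x,y)\ge-\tfrac32U^2-2U(N-U)\ge-2UN.$$
Thus $N\le2(N-1)\le4U/\sigma=2800\,U$. ∎

### A.3 Proof of Lemma 3.6

Call the clusters of $\mathcal P$ *atoms*. For a union $C$ of atoms, let $\Phi(C)$ be the sum of $H-\mathrm{dist}(x,y)$ over the unordered pairs of points of $C$ that lie in different atoms. Each atom has average at most $H$, so $\Phi(C)\ge0$ implies $\mathrm{avg}(C)\le H$.

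Starting from $\mathcal P$, apply the following moves while possible.

- *Join.* Unite two parts that are at average distance at most $H$.
- *Eject.* If a part $C$ properly contains an atom $A$ with $\mathrm{avg}(A,C\setminus A)>2H$, split $C$ into $A$ and $C\setminus A$.

A join has $\Phi(C\cup C')\ge\Phi(C)+\Phi(C')$. An ejection has $\Phi(C\setminus A)>\Phi(C)+H$ and $\Phi(A)=0$. So every part always has $\Phi\ge0$, and the total of $\Phi$ over the parts never decreases. This total is at most $n^2H$. Hence there are at most $n^2$ ejections and $n^2+n$ joins.

Let $\mathcal Q$ be the final partition. No join is possible, so $\mathrm{sep}_{\min}(\mathcal Q)>H$. No ejection is possible and $\mathrm{avg}(A,A)\le H$, so $\mathrm{avg}(A,C)\le2H$ for every atom $A\subseteq C\in\mathcal Q$. For $x\in A$, Proposition 2.1 gives $\mathrm{avg}(x,C)\le\mathrm{avg}(x,A)+2H$, which proves the bound on $\mathrm{ecc}$.

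It remains to reach $\mathcal Q$ by merges alone. If $C$ consists of $m\ge2$ atoms and $\Phi(C)\ge0$, then summing over its atoms gives
$$\sum_{A\subseteq C}\Phi(C\setminus A)=(m-2)\Phi(C)\ge0.$$
So some atom can be removed while keeping $\Phi\ge0$. Remove atoms in this way until one remains, and reverse the order. This builds each part of $\mathcal Q$ through clusters of average at most $H$. ∎

## B Proof of Theorem 5.2

**The instance.** Fix an integer $t\ge2$, and let $\lambda_j=(4/3)^j$ and $q=9^{t+1}$. Let $Y$ be the set of the $q$ strings $(u_0,\dots,u_t)$ over nine symbols. For $u\ne v$, set $\rho(u,v)=\lambda_j$, where $j$ is the largest position at which they differ. This is an ultrametric.

A *$j$-block* is a maximal set of strings that agree in positions $j,\dots,t$. It has $9^j$ elements, and each $(j+1)$-block consists of nine $j$-blocks.

Erdős and Sachs [1963] proved that for all integers $q,g\ge3$ there is a $q$-regular graph with girth at least $g$ and at most $q^g$ vertices. Take $g=\lceil6\lambda_t\rceil$ and pass to the bipartite double cover. This gives a $q$-regular bipartite graph $G$ with girth at least $g$ and with $p$ vertices on each side, where $q\le p\le q^g$.

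We define a metric space whose points are the edges of $G$.

- The $q$ edges at a left vertex form a *copy*, which we identify with $Y$ in an arbitrary way. Two points of a copy are joined by a link whose length is given by $\rho$.
- The $q$ edges at a right vertex form a *site*. Two points of a site are joined by a link of length 2.

The distance between two points is the length of a shortest path of links, truncated at $2\lambda_t$.

The instance consists of $3t$ disjoint *replicas* of this space. Points of different replicas are at distance $2n^2\lambda_t$, where $n=3tpq$. A set that meets two replicas therefore has average greater than $2\lambda_t$. Let $k=3tp$. The sites form a $k$-clustering, so $\mathrm{OPT}_{\rm DM}(k)\le2$.

**Claim 2.** *Inside a copy, $\mathrm{dist}=\rho$. Moreover, for $0\le j<t$, any two $j$-blocks $A,B$ of a replica that lie in different $(j+1)$-blocks satisfy $\mathrm{avg}(A,B)\ge\lambda_{j+1}$.*

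*Proof of the claim.* Let $x\ne y$ lie in the copies at the left vertices $a$ and $b$, and suppose that $\mathrm{dist}(x,y)<2\lambda_t$. Take a shortest path of links $x=x_0,\dots,x_m=y$ with $m$ minimum. Its links alternate between copies and sites, since two consecutive links of the same kind can be replaced by one. Hence the edges $x_0,\dots,x_m$ form a non-backtracking walk in $G$. Every link has length at least 1, so the walk has fewer than $3\lambda_t$ edges. By the girth bound, it is a simple path.

If $a=b$, the first and last edges of this path share a vertex. This forces $m=1$, so $\mathrm{dist}(x,y)=\rho(x,y)$. As $\rho\le\lambda_t$, this applies to all pairs in a copy. It also proves the second statement for blocks in the same copy.

If $a\ne b$, the path contains an $a$–$b$ path with fewer than $3\lambda_t$ edges. By the girth bound, there is only one such path. Its first edge $w$ and last edge $w'$ thus depend only on $a$ and $b$. The path of links goes from $x$ to $w$ inside the first copy, uses at least one site link, and goes from $w'$ to $y$ inside the second copy. Therefore
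$$\mathrm{dist}(x,y)\ge\max\{2,\ \rho(x,w)+\rho(w',y)\}.\tag{4}$$
Inequality (4) also holds when $\mathrm{dist}(x,y)=2\lambda_t$. So it holds for all $x,y$ in these two copies, where $w$ and $w'$ are chosen arbitrarily in the copies if no short $a$–$b$ path exists.

Now let $A$ and $B$ lie in different copies. For $j=0$, (4) gives $\mathrm{avg}(A,B)\ge2>\lambda_1$. For $j\ge1$, at least $8/9$ of the points $x\in A$ have $\rho(x,w)\ge\lambda_{j-1}$, and likewise for $B$ and $w'$. Thus $\mathrm{avg}(A,B)\ge\frac{16}9\lambda_{j-1}=\lambda_{j+1}$. □

**Claim 3.** *Let $0\le j<t$. If $C$ is a union of $j$-blocks of a replica and is not contained in a $(j+1)$-block, then $\mathrm{avg}(C)\ge\frac{34}{33}\lambda_j$.*

*Proof of the claim.* Let $d^*$ agree with $\mathrm{dist}$ on distinct points, and set $d^*(x,x)=8/11$. For a $j$-block $A$, the mean of $d^*$ over $A\times A$ is $\frac8{11}\lambda_j$. This follows by induction from
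$$\tfrac19\cdot\tfrac8{11}\lambda_j+\tfrac89\lambda_j=\tfrac8{11}\lambda_{j+1}.$$

Suppose that $C$ consists of $s\ge2$ blocks. Let $f$ be the number of ordered pairs of these blocks that lie in different $(j+1)$-blocks. By Claim 2, the mean of $d^*$ over $C\times C$ is at least
$$\lambda_j\Big(1+\frac{f/3-3s/11}{s^2}\Big).$$
This is at least $\frac{34}{33}\lambda_j$ provided that $11f\ge s^2+9s$. We check this in two cases.

- If $s\le11$, we use $f\ge2(s-1)$. Then $11f-s^2-9s\ge(s-2)(11-s)\ge0$.
- If $s>11$, we use $f\ge s(s-9)$. Then $11f-s^2-9s\ge s(10s-108)>0$.

The mean of $d^*$ over $C\times C$ is a convex combination of $\mathrm{avg}(C)$ and $8/11$. Since $8/11<\lambda_j$, the claim follows. □

**The hierarchy.** Fix a 1.03-cohesive hierarchy. Call a replica *$j$-clean* in a clustering if each of its $j$-blocks is a cluster. We show by induction that, for $0\le j\le t$, some clustering $\mathcal D_j$ of the hierarchy has at least $3t-2j$ replicas that are $j$-clean. For $j=0$, take $\mathcal C^n$.

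Suppose that $\mathcal D_j$ is given and $j<t$. It has a $j$-clean replica, so $\mathrm{sep}_{\min}(\mathcal D_j)\le\lambda_j$. Let $\mathcal B$ be the last clustering with $\mathrm{sep}_{\min}\le\lambda_j$, and let $\mathcal D_{j+1}$ be the next one. Then $\mathcal D_j$ refines $\mathcal B$, and
$$\text{max-avg}(\mathcal B)\le1.03\,\lambda_j<\tfrac{34}{33}\lambda_j.$$
Thus no cluster of $\mathcal B$ meets two replicas. By Claim 3, in each replica that was $j$-clean in $\mathcal D_j$, every cluster of $\mathcal B$ is a union of $j$-blocks inside a single $(j+1)$-block.

The merge that produces $\mathcal D_{j+1}$ touches at most two replicas. Consider an untouched replica that was $j$-clean in $\mathcal D_j$. If one of its $(j+1)$-blocks contained two clusters of $\mathcal D_{j+1}$, they would be at average distance exactly $\lambda_j$. This contradicts $\mathrm{sep}_{\min}(\mathcal D_{j+1})>\lambda_j$. So the replica is $(j+1)$-clean, which completes the induction.

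Each replica has $9p$ blocks of level $t$. Hence $\mathcal D_t$ has at least $9pt>k$ clusters that are $t$-blocks. In particular, $\mathcal D_t$ refines $\mathcal C^k$. A $t$-block has diameter $\lambda_{t-1}$, so
$$\text{max-diam}(\mathcal C^k)\ge\lambda_{t-1}\ge\tfrac38\lambda_t\,\mathrm{OPT}_{\rm DM}(k).$$
Finally, $k\to\infty$ as $t\to\infty$, and $\log k\le\log(3t)+g\log q=O(\lambda_t\log\lambda_t)$. Therefore $\lambda_t=\Omega(\log k/\log\log k)$. ∎

## C Proof of Theorem 5.3

The case $k=n$ is trivial. Let $k<n$ and $\Delta=\mathrm{OPT}_{\rm DM}(k)$, so that $\Delta\ge h_0$. If $\mathcal G_i$ has at most $k$ clusters, then $\mathcal C^k$ refines it. By Theorem 3.7,
$$|\mathcal G_i|\le k\quad\Longrightarrow\quad\text{max-diam}(\mathcal C^k)\le\beta h_i.\tag{5}$$

### C.1 The case $\alpha>2$

Let $i$ be the first index with $(\alpha-2)h_i\ge\Delta$. Then $h_i\le\alpha\Delta/(\alpha-2)$, also when $i=0$.

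Each $A\in\mathcal P_i$ contains a point $c_A$ with $\mathrm{avg}(c_A,A)\le\mathrm{avg}(A,A)\le h_i$. If $c_A$ and $c_B$ lie in the same cluster of a fixed optimal $k$-clustering, then $\mathrm{avg}(A,B)\le2h_i+\Delta\le h_{i+1}$. So Step 1 has a feasible partition with at most $k$ groups, and (5) applies. ∎

### C.2 The case $1<\alpha\le2$

Let $\tau=(\alpha-1)/6$ and $c=\tau/(2\beta)<1$. Logarithms written $\log$ are in base 2.

**Claim 4.** *Let $Z$ be the union of $L\ge2$ clusters of $\mathcal G_i$. Let $R$ be a set of $K$ points such that every point of $Z$ is within $\tau h_i$ of a point of $R$. Then $\log K\ge\max\{1,c\sqrt{\log L}\}$.*

*Proof of the claim.* Write $h=h_i$. For $x\in Z$, let $\pi(x)\in R$ be within $\tau h$ of $x$. Set $s=\lceil(\beta/\tau)^2\ln(2K)\rceil$.

Let $A\subseteq Z$ be a cluster of $\mathcal P_i$, and sample $x_1,\dots,x_s$ independently and uniformly from $A$. For a fixed $z\in R$, the distances from $z$ to the points of $A$ lie in an interval of length $\mathrm{diam}(A)\le\beta h$. By the inequality of Hoeffding [1963],
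$$\Pr\Big[\Big|\frac1s\sum_{a=1}^s\mathrm{dist}(z,x_a)-\mathrm{avg}(z,A)\Big|>\tau h\Big]\le2e^{-2s\tau^2/\beta^2}\le\frac1{2K^2}.$$
So some sample has error at most $\tau h$ for all $z\in R$. Fix such a sample, and call $(\pi(x_1),\dots,\pi(x_s))$ the *signature* of $A$. For every $z\in R$, the mean distance from $z$ to the entries of the signature is within $2\tau h$ of $\mathrm{avg}(z,A)$.

If $A$ and $B$ have the same signature, then $|\mathrm{avg}(z,A)-\mathrm{avg}(z,B)|\le4\tau h$ for all $z\in R$. Hence $|\mathrm{avg}(y,A)-\mathrm{avg}(y,B)|\le6\tau h$ for all $y\in Z$. Averaging over $y\in B$ gives
$$\mathrm{avg}(A,B)\le\mathrm{avg}(B,B)+6\tau h\le\alpha h=h_{i+1}.$$

Thus Step 1 could have grouped the clusters of $\mathcal P_i$ inside $Z$ by signature, leaving its other groups unchanged. It uses as few groups as possible, so $L\le K^s$. In particular $K\ge2$. As $\beta/\tau\ge6$, we then have $s\le2(\beta/\tau)^2\log K$, and so $\log L\le(\log K)^2/c^2$. □

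We now choose the scales. Let $i_0$ be the first index with $\tau h_{i_0}/2\ge\Delta$. Since $h_0\le\Delta$, we have $i_0\ge1$ and $h_{i_0}\le2\alpha\Delta/\tau$. Let $b$ be the least integer with $\alpha^b\ge10\beta/\tau$, and define
$$i_l=i_0+lb,\qquad\delta_l=\tau h_{i_l}/2.$$
Then $\delta_0\ge\Delta$ and $\delta_{l+1}\ge5\beta h_{i_l}$.

Suppose that $\mathcal G_{i_m}$ has more than $k$ clusters. We will bound $m$. Let $M_m$ consist of one point from each of $k+1$ of these clusters. For $l=m-1,\dots,0$, the points of $M_{l+1}$ lie in $k+1$ distinct clusters of $\mathcal G_{i_l}$. Let $M_l$ consist of one point from each of those clusters, chosen to minimize the number of pairs of $M_l$ at distance at most $\delta_l$.

Let $u_l+1$ be the largest size of a subset of $M_l$ with diameter at most $\delta_l$. Clearly $u_m\le k$. Also $u_0\ge1$, because two of the $k+1$ points of $M_0$ lie in the same cluster of an optimal $k$-clustering.

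**Claim 5.** *If $l<m$ and $u_l\ge1$, then $\log u_{l+1}\ge\log u_l+\max\{1,c\sqrt{\log u_l}\}$.*

*Proof of the claim.* Write $h=h_{i_l}$ and $\delta=\delta_l$. Take $W\subseteq M_l$ with $|W|=u_l+1$ and $\mathrm{diam}(W)\le\delta$. Let $Z$ be the union of the $u_l+1$ clusters of $\mathcal G_{i_l}$ that meet $W$.

Each $x\in W$ has at least $u_l$ other points of $M_l$ within distance $\delta$. Replacing $x$ by another point of its cluster cannot reduce the number of close pairs. Hence every $y\in Z$ has at least $u_l$ points of $M_l$ within distance $\delta$.

Extend one point of $W$ to a maximal set $R\subseteq Z$ with pairwise distances greater than $2\delta=\tau h$, and let $K=|R|$. By maximality, Claim 4 applies and gives $\log K\ge\max\{1,c\sqrt{\log u_l}\}$.

The closed balls of radius $\delta$ around the points of $R$ are disjoint. Each contains at least $u_l$ points of $M_l$, and one of them contains all of $W$. Together they contain a set $W'\subseteq M_l$ with at least $Ku_l+1$ points. Since $\mathrm{diam}(Z)\le\delta+2\beta h$, we have $\mathrm{diam}(W')\le3\delta+2\beta h$.

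Replace each point of $W'$ by the point of $M_{l+1}$ in the same cluster of $\mathcal G_{i_l}$. The resulting subset of $M_{l+1}$ has the same size, and its diameter is at most $3\delta+4\beta h\le5\beta h\le\delta_{l+1}$. Thus $u_{l+1}\ge Ku_l$. □

For $v\ge0$ we have $(\sqrt v+c/3)^2\le v+\max\{1,c\sqrt v\}$. By Claim 5, $\sqrt{\log u_l}$ therefore grows by at least $c/3$ at each step. Since $u_m\le k$, it follows that $m\le(3/c)\sqrt{\log k}$.

Consequently $|\mathcal G_{i_{m^*}}|\le k$ for $m^*=\lfloor(3/c)\sqrt{\log k}\rfloor+1$. By (5),
$$\text{max-diam}(\mathcal C^k)\le\beta\,\alpha^{bm^*}h_{i_0}\le\frac{2\alpha\beta}{\tau}\,\alpha^{bm^*}\Delta=2^{O_\alpha(\sqrt{\log k})}\,\Delta.\qquad∎$$
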